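# Sharp Minimax Sample Complexity of Identifying Near-Optimal Decisions for High-Degree Polynomial Rewards on Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner samples noisy rewards on a continuous decision set and must return, with probability at least $1-\delta$, a set that contains every optimal decision and only $\varepsilon$-optimal ones. For reward models with $f$ features, Bhat and Amballa [2022] gave an upper bound quadratic in $f$ and a lower bound that does not grow with $f$. We close this gap for polynomial rewards of growing degree on any fixed infinite compact semialgebraic set, under Gaussian noise of standard deviation $\sigma\ge\varepsilon$ and for $\delta\le1/4$. When $\ln(1/\delta)=o(\ln f)$, the minimax expected sample complexity is $(8(1-\delta)+o(1))\sigma^2\varepsilon^{-2}f\ln f$. The constant becomes $8$ under a hard cap on the number of samples, and $18$ for deterministic fixed designs. For smaller $\delta$, we determine the order, which is $\sigma^2\varepsilon^{-2}f\ln(f/\delta)$.

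## 1 INTRODUCTION

When a decision is a price, a dose or a direction, it is natural to model the mean reward as an unknown linear combination of $f$ known features. Bhat and Amballa [2022] studied the problem of enclosing all maximizers of such a function in a set of $\varepsilon$-optimal decisions, with univariate polynomials as their main application. Their algorithm VSBAI samples a volumetric spanner repeatedly. For polynomials, it uses order $\sigma^2\varepsilon^{-2}f(f+\ln(1/\delta))$ samples. Their lower bound (Theorem 3.2 of that paper) is at most of order $\sigma^2\varepsilon^{-2}\ln(1/\delta)$.

The closest later work is that of Maiti et al. [2026], who ask for a single $\varepsilon$-optimal decision. Building on Katz-Samuels et al. [2020], they show that the best fixed design needs order $\sigma^2\varepsilon^{-2}(w^2+f\ln(1/\delta))$ samples, where $w$ is a Gaussian width. Their design estimates the reward uniformly, so it also solves the set-valued problem. Combined with known norming sets, it gives an upper bound of order $\sigma^2\varepsilon^{-2}f\ln(f/\delta)$ for polynomials. Their general lower bound for adaptive algorithms has order $\sigma^2\varepsilon^{-2}f\ln(1/\delta)$. The missing logarithm is not automatic, since median elimination avoids it when one good arm out of $f$ is wanted [Even-Dar et al., 2006].

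Jedra and Proutiere [2020] treat linear rewards on the sphere, and Li et al. [2025] give instance-dependent bounds for finding all $\varepsilon$-best arms in a finite linear bandit. For independent arms, logarithmic factors are known to be necessary in subset selection [Kalyanakrishnan et al., 2012] and thresholding [Cheshire et al., 2020].

Our main result, Theorem 5.2, concerns polynomials of growing degree on a fixed infinite compact semialgebraic set, such as an interval, polytope, ball or sphere. It assumes Gaussian noise, $\varepsilon\le\sigma$ and $\delta\le1/4$, and makes two advances.

1. Every adaptive algorithm needs order $\sigma^2\varepsilon^{-2}f\ln(f/\delta)$ samples in the worst case. At fixed confidence, this improves the lower bound of Bhat and Amballa by a factor of order $f\ln f$, and that of Maiti et al. by a factor of order $\ln f$.
2. For $\ln(1/\delta)=o(\ln f)$, we find the exact leading constants. Our algorithm attains the adaptive constant, and asymptotically uses $4/9$ of the samples needed by the best deterministic fixed design.

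Section 2 describes the problem. Section 3 gives lower bounds for models that contain localized peaks, and Section 4 gives upper bounds for arbitrary continuous features. Section 5 shows that they meet for polynomials. The proofs are in the appendices.

## 2 PROBLEM SETUP

Let $\mathcal D$ be a compact metric space, and let $\phi:\mathcal D\to\mathbb R^f$ be continuous with linearly independent components. Write $\mathcal G=\{\mu^T\phi:\mu\in\mathbb R^f\}$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal D$. At epoch $t$, the learner chooses $s_t\in\mathcal D$ and observes $y_t=g(s_t)+\xi_t$, where $g\in\mathcal G$ is unknown. The choice may depend on the past and on private randomness independent of the noise.

**Assumption 1.** The $\xi_t$ are independent, centered and $\sigma$-sub-Gaussian.

**Assumption 2.** The $\xi_t$ are independent with law $\mathcal N(0,\sigma^2)$.

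At a stopping time $\tau$, the learner returns a random closed set $F\subseteq\mathcal D$. Let $O_\varepsilon(g)=\{s:g(s)\ge\max g-\varepsilon\}$. An algorithm is **$(\varepsilon,\delta)$-PAC** if
$$
\mathbb P_g\big(\tau<\infty,\ \arg\max g\subseteq F\subseteq O_\varepsilon(g)\big)\ge1-\delta\quad\text{for all }g\in\mathcal G .
$$
Requiring $F$ to be closed loses nothing, because the closure of a correct output is correct.

We compare three minimax costs of $(\varepsilon,\delta)$-PAC algorithms:

- $T$ is the infimum of $\sup_g\mathbb E_g\tau$.
- $T_{\rm cap}$ is the least deterministic bound on $\tau$.
- $T_{\rm fix}$ is the least length of a *fixed design*, meaning a deterministic list of decisions chosen in advance.

Clearly $T\le T_{\rm cap}\le T_{\rm fix}$. VSBAI uses a fixed design.

## 3 LOWER BOUNDS ON SAMPLE COMPLEXITY

Our hard instances are sums of peaks at hidden locations. The following definition lists what we need from the peaks.

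**Definition 3.1.** Let $\eta\in(0,1/4]$, $v\in(0,1]$ and let $M\ge1$ be an integer. An *$(\eta,M,v)$-peak system* consists of a probability distribution $\lambda$ on a finite index set, functions $b_z\in\mathcal G$, and closed sets $U_z\subseteq\mathcal D$ such that:

1. $\max b_z=\|b_z\|_\infty=1$ for every $z$.
2. $\mathbb E_{z\sim\lambda}\,b_z(s)^2\le v$ for every $s\in\mathcal D$.
3. $\lambda\{z':U_{z'}\cap U_z\ne\emptyset\}\le\eta/(12M)$ for every $z$.
4. $|b_z|\le\eta\sqrt v/(24M)$ outside $U_z$, for every $z$.

For such a system, put $\Lambda(\delta)=\ln(M/\delta)-(2/\eta)\ln(8/\eta^2)$.

**Theorem 3.2.** *Suppose Assumption 2 holds, an $(\eta,M,v)$-peak system exists, and $\Lambda(\delta)>0$. For every $(\varepsilon,\delta)$-PAC algorithm, there is $g\in\mathcal G$ with $\|g\|_\infty\le\varepsilon$ such that*
$$
\mathbb P_g\left(\tau>\frac{8\sigma^2\Lambda(\delta)}{(1+\eta)^6\,v\,\varepsilon^2}\right)\ge1-\delta-\eta .
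$$

The instance has $M$ exactly tied peaks of height about $\varepsilon/2$, and $M$ pits of about the same depth. A typical location lies halfway between these levels. To exclude it, the learner must rule out a peak there. To include it, the learner must rule out a pit.

A fixed design faces a further difficulty: it may fail to notice that one peak is twice as high as the others.

**Theorem 3.3.** *For each $\eta\in(0,1/4]$, there is $M_0(\eta)$ with the following property. If Assumption 2 holds, $\delta\le1/4$, and an $(\eta,M,v)$-peak system with $M\ge M_0(\eta)$ exists, then*
$$
T_{\rm fix}\ge\frac{18(1-\eta)\,\sigma^2\ln M}{(1+\eta)^6\,v\,\varepsilon^2}.
$$

## 4 ALGORITHM AND ANALYSIS

For $m\ge f$, let $\mathrm{LS}(m)$ be the following routine. It chooses $s_1,\dots,s_m$, with repetitions allowed, to maximize $\det\sum_i\phi(s_i)\phi(s_i)^T$. It then samples these decisions and returns the least squares estimate of $g$. The next bound follows from a known exchange argument; see Madan et al. [2019].

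**Proposition 4.1.** *Under Assumption 1, the error of $\mathrm{LS}(m)$ at each fixed decision is sub-Gaussian with variance proxy $\sigma^2f/(m-f+1)$.*

To pass from single decisions to all of $\mathcal D$, we use products of features. Let $\mathcal G_k$ be the span of all products of at most $k$ elements of $\mathcal G$, including the constant $1$. Given $\eta\in(0,1/14]$, define
$$
k=\min\{j\ge1:\ln\dim\mathcal G_j\le j\eta^2\},\qquad N=\dim\mathcal G_k. \tag{1}
$$
Since $\dim\mathcal G_j\le\binom{f+j}{f}\le(e(1+j/f))^f$, the minimum exists. Moreover, $N\ge f$ and $\ln N=O_\eta(f)$.

Fix a basis $q_1,\dots,q_N$ of $\mathcal G_k$. For $\hat g\in\mathcal G$, let $\mathcal C(\hat g)$ be a measurably chosen set $\{s_1,\dots,s_N\}$ maximizing
$$
\Big|\det\big[e^{k\eta\hat g(s_j)/\varepsilon}q_i(s_j)\big]_{i,j}\Big|.
$$
This is a weighted barycentric spanner in the sense of Awerbuch and Kleinberg [2008]. Part 1 below is the power argument used to construct polynomial meshes [Bloom et al., 2012]. Part 2 adapts it to locate the maximum of a reward whose range may be arbitrarily large.

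**Proposition 4.2.** *For $g,\hat g\in\mathcal G$, the following hold.*

1. $\|g\|_\infty\le e^{\eta^2}\max_{\mathcal C(0)}|g|$.
2. *If $\|g-\hat g\|_\infty\le\varepsilon$, then $\max_{\mathcal C(\hat g)}g\ge\max g-2\eta\varepsilon$.*

Our algorithm estimates the whole function to accuracy just below $\varepsilon/2$, and then estimates its maximum value much more accurately. The grouping in Steps 2 and 3 is taken from Maiti et al. [2026]. Every step uses fresh samples.

**Algorithm 1.** Input: $\varepsilon,\delta,\sigma,\eta$. Set $r=(1-7\eta)\varepsilon/2$.

1. Obtain $\hat g$ from $\mathrm{LS}\big(f+\lceil2e^{2\eta^2}\sigma^2fr^{-2}\ln(8N/\delta)\rceil\big)$.
2. Split $\mathcal C(\hat g)$ into $f$ nonempty groups of size at most $\lceil N/f\rceil$. Obtain $\tilde g$ from $\mathrm{LS}\big(f+\lceil2\sigma^2f(\eta\varepsilon)^{-2}\ln(8\lceil N/f\rceil/\delta)\rceil\big)$. Keep one maximizer of $\tilde g$ from each group.
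3. Run median elimination on these $f$ decisions with accuracy $\eta\varepsilon$ and failure probability $\delta/4$. Call its output $\hat s$.
4. Let $\hat h$ be the mean of $\lceil2\sigma^2(\eta\varepsilon)^{-2}\ln(8/\delta)\rceil$ rewards at $\hat s$.
5. Return $F=\{s:\hat g(s)\ge\hat h-\eta\varepsilon-r\}$.

**Theorem 4.3.** *Suppose Assumption 1 holds. Let $\varepsilon>0$, $\delta\in(0,1)$ and $\eta\in(0,1/14]$. Algorithm 1 is $(\varepsilon,\delta)$-PAC and, for an absolute constant $C$, always satisfies*
$$
\tau\le\frac{\sigma^2f}{\varepsilon^2}\left[\frac{8e^{2\eta^2}}{(1-7\eta)^2}\ln\frac{8N}{\delta}+\frac C{\eta^2}\ln\frac{8N}{f\delta}\right]+Cf. \tag{2}
$$
*Moreover,*
$$
T_{\rm fix}\le f+\left\lceil\frac{2\sigma^2f}{\varepsilon^2}\Big(3e^{\eta^2}\sqrt{\ln(4N/\delta)}+\sqrt{\ln(2/\delta)}\Big)^2\right\rceil. \tag{3}
$$

With $\eta=1/14$, these bounds are never of larger order than the bound for VSBAI. They are much smaller when products of features span a small space.

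## 5 POLYNOMIAL REWARDS

Fix an infinite compact set $\mathcal D\subset\mathbb R^d$. Let $\mathcal P_n$ be the space of restrictions to $\mathcal D$ of real polynomials of total degree at most $n$. We take $\mathcal G=\mathcal P_n$ and $f=\dim\mathcal P_n$.

Recall that a set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. An interval gives the model of Bhat and Amballa. A circle gives trigonometric polynomials, and a sphere gives spherical harmonics.

**Proposition 5.1.** *Fix $\eta\in(0,1/4]$ and put $M=\lfloor f/(\ln n)^{2d+1}\rfloor$. The following hold for all sufficiently large $n$.*

1. *If $\mathcal D$ is semialgebraic, an $(\eta,M,(1+\eta)/f)$-peak system exists.*
2. *If $\mathcal D$ has nonempty interior, an $(\eta,M,C_{\mathcal D}/f)$-peak system exists, where $C_{\mathcal D}$ depends only on $\mathcal D$.*

Together with Sections 3 and 4, this gives our main result.

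**Theorem 5.2.** *Suppose Assumption 2 holds. Let $n\to\infty$ with $\mathcal D$ fixed, and allow $\varepsilon\in(0,\sigma]$ and $\delta\in(0,1/4]$ to depend on $n$. Put*
$$
H=\frac{\sigma^2f\ln(f/\delta)}{\varepsilon^2}.
$$

1. *If $\mathcal D$ is semialgebraic and $\ln(1/\delta)=o(\ln f)$, then*
$$
T=\big(8(1-\delta)+o(1)\big)H,\qquad T_{\rm cap}=(8+o(1))H,\qquad T_{\rm fix}=(18+o(1))H.
$$
2. *If $\mathcal D$ is semialgebraic, then, with no further condition on $\delta$,*
$$
\big(8(1-\delta)-o(1)\big)H\le T\le T_{\rm fix}\le(32+o(1))H.
$$
3. *If $\mathcal D$ is any compact set with nonempty interior, there is $c_{\mathcal D}>0$ such that $c_{\mathcal D}H\le T\le T_{\rm fix}\le(32+o(1))H$ for large $n$.*

## 6 CONCLUSION

Under the conditions of Theorem 5.2(1), the leading term of the sample complexity depends on the decision set only through $f$, and adaptivity reduces the required budget by a factor tending to $9/4$. We have not determined the leading constants when $\delta$ is polynomially small in $f$ or smaller. Our results concern samples only, and we make no claim about the running time of the determinant maximizations.

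## A PROOF OF THEOREM 3.2

We first construct the hard instances. Put
$$
\gamma=\frac{\eta\sqrt v}{24M},\qquad\kappa=6M\gamma=\frac{\eta\sqrt v}4,\qquad R_z=\{s:b_z(s)\ge1-2\kappa\}\subseteq U_z .
$$
Call two disjoint sets of indices $(A,B)$ *admissible* if $|A|,|B|\ge M$, $|A|+|B|\le2M+1$, and the sets $U_z$, $z\in A\cup B$, are pairwise disjoint.

**Lemma A.1.** *One can assign to each admissible pair a function $g_{A,B}\in\mathcal G$ with the following properties.*

1. *$\max g_{A,B}=1$ and $\|g_{A,B}\|_\infty\le1+2\kappa$. Each $R_z$ with $z\in A$ contains a maximizer.*
2. *$g_{A,B}\le-1+4\kappa$ on $R_z$ for each $z\in B$.*
3. *If an admissible pair $(A',B')$ arises by adding $z$ to $A$ or to $B$, then $|g_{A',B'}-g_{A,B}|\le|b_z|+4\kappa$ on $\mathcal D$.*

**Proof.** For $c\in[1-\kappa,1+\kappa]^A$, set
$$
g_c=\sum_{z\in A}c_zb_z-(1-\kappa)\sum_{z\in B}b_z .
$$
On $U_z$, the terms with index other than $z$ total at most $6M\gamma=\kappa$ in absolute value. Outside all these sets, $|g_c|\le\kappa$. It follows that the continuous map
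$$
c\mapsto\big(1+c_z-\max\nolimits_{U_z}g_c\big)_{z\in A}
$$
sends the cube into itself. Choose a Brouwer fixed point $c$ and put $g_{A,B}=g_c$.

Then $\max_{U_z}g_c=1$ for $z\in A$, while $g_c\le1$ elsewhere and $|g_c|\le1+2\kappa$ everywhere. At a maximizer in $U_z$ with $z\in A$, we have $b_z\ge(1-\kappa)/(1+\kappa)\ge1-2\kappa$. This proves 1.

On $R_z$ with $z\in B$, we have $g_c\le-(1-\kappa)(1-2\kappa)+\kappa$, which gives 2.

For 3, the new term is bounded by $|b_z|+\kappa$. Each old coefficient changes by at most $2\kappa$, and the sum of the old $|b_{z'}|$ is at most $1+\kappa/2$. Finally, $\kappa+2\kappa(1+\kappa/2)\le4\kappa$. □

An algorithm *separates* $(A,B)$ if it stops and its output meets $R_z$ for every $z\in A$ and for no $z\in B$.

Fix $a>0$. For $(i,j)\in\{(M,M),(M+1,M),(M,M+1)\}$, define the *$(i,j)$-experiment* as follows. Draw $i+j$ independent indices from $\lambda$, conditioned on their sets $U_z$ being pairwise disjoint. This event has positive probability by Definition 3.1(3). Let the first $i$ indices form $A$ and the others form $B$, and run the algorithm on $a\,g_{A,B}$.

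The next lemma combines two known ideas: measuring cost midway between two hypotheses [Kiefer and Weiss, 1957], and counting disjoint error events, as in subset selection [Kalyanakrishnan et al., 2012].

**Lemma A.2.** *Suppose an algorithm separates with probability at least $1-\delta$ in each of the three experiments, and $\Lambda=\Lambda(\delta)>0$. Then, in the $(M,M)$-experiment,*
$$
\mathbb P(\tau>t_0)\ge1-\delta-\eta,\qquad\text{where } t_0=\frac{2\sigma^2\Lambda}{(1+\eta)^4a^2v}.
$$

**Proof.** Let $\mathbb P^0$ be the law of the $(M,M)$-experiment together with an independent index $z\sim\lambda$. Let $\mathcal A$ be the event that $U_z$ is disjoint from the $2M$ sets already drawn. On $\mathcal A$, define $\mathbb P^+$ and $\mathbb P^-$ by keeping the law of the indices and changing the reward to $a\,g_{A\cup\{z\},B}$ and $a\,g_{A,B\cup\{z\}}$, respectively.

Let $\mathcal E$ be the event that the algorithm separates $(A,B)$ and $\tau\le t_0$. It suffices to show that $\mathbb P^0(\mathcal E)\le\eta$.

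*Counting errors.* Split $\mathcal E\cap\mathcal A$ into $\mathcal E^+$, on which $F\cap R_z=\emptyset$, and $\mathcal E^-$, on which $F\cap R_z\neq\emptyset$.

Conditioned on $\mathcal A$, the law $\mathbb P^+$ is that of the $(M+1,M)$-experiment. Its $M+1$ peak indices are exchangeable, and the reward does not depend on their order. On $\mathcal E^+$, the index $z$ is the only peak index whose set $R_z$ is missed. The $M+1$ events "this peak index is the only one missed" are disjoint and equally likely, and each implies a failure to separate. The same reasoning applies to the pit indices under $\mathbb P^-$. Therefore
$$
\mathbb P^\pm(\mathcal E^\pm)\le\frac{\delta}{M+1}. \tag{4}
$$

*Bounding information.* Put
$$
I=\frac{a^2}{\sigma^2}\sum_{t\le\tau}\big(|b_z(s_t)|+4\kappa\big)^2.
$$
By Minkowski's inequality, $\mathbb E_z(|b_z(s)|+4\kappa)^2\le(1+\eta)^2v$ for every $s$. Under $\mathbb P^0$, the index $z$ is independent of $(A,B)$ and of the history. Given these, on $\mathcal E$, the mean of $I$ is thus at most $2\Lambda/(1+\eta)^2$.

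By Markov's inequality, $I\le2\Lambda/(1+\eta)$ has conditional probability at least $\eta/(1+\eta)\ge2\eta/3$. The event $\mathcal A$ fails with conditional probability at most $\eta/6$. Hence
$$
\mathbb P^0\Big(\mathcal E\cap\mathcal A\cap\{I\le2\Lambda/(1+\eta)\}\Big)\ge\frac\eta2\,\mathbb P^0(\mathcal E). \tag{5}
$$

*Changing measure.* Fix indices for which $\mathcal A$ holds, and let $\Delta^\pm$ be the reward under $\mathbb P^\pm$ minus the reward under $\mathbb P^0$. The log-likelihood ratio of $\mathbb P^0$ to $\mathbb P^\pm$ after $t$ epochs is $L_t^\pm=X_t^\pm+I_t^\pm/2$, where
$$
X_t^\pm=-\sigma^{-2}\sum_{i\le t}\xi_i\Delta^\pm(s_i),\qquad I_t^\pm=\sigma^{-2}\sum_{i\le t}\Delta^\pm(s_i)^2 .
$$
Lemma A.1(3) gives $I_\tau^\pm\le I$. Under $\mathbb P^0$, the process $\exp(\eta X_t^\pm-\eta^2I_t^\pm/2)$ is a martingale of mean one.

Put $x=\ln(8/\eta^2)$. Ville's inequality shows that, outside an event of probability at most $2e^{-x}$, both ratios satisfy $L_\tau^\pm\le(1+\eta)I/2+x/\eta$. On the event in (5), this bound is at most $\Lambda+x/\eta$. Changing measure and applying (4), we obtain
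$$
\frac\eta2\,\mathbb P^0(\mathcal E)\le2e^{-x}+e^{\Lambda+x/\eta}\frac{2\delta}{M+1}\le2e^{-x}+2e^{-x/\eta}\le\frac{\eta^2}2 . \qquad\square
$$

**Proof of Theorem 3.2.** Take $a=(1+\eta)\varepsilon/2$. Under $a\,g_{A,B}$, every point of $R_z$ with $z\in B$ is suboptimal by at least $a(2-4\kappa)\ge a(2-\eta)>\varepsilon$. Every $R_z$ with $z\in A$ contains a maximizer. A correct output therefore separates $(A,B)$.

Lemma A.2 now applies, and its conclusion must hold for at least one admissible pair. For that pair, $\|a\,g_{A,B}\|_\infty\le a(1+2\kappa)\le\varepsilon$. □

## B PROOF OF THEOREM 3.3

We keep the notation of Appendix A, but take $a=(1+\eta)\varepsilon/3$. Consider a PAC algorithm with fixed design $s_1,\dots,s_m$, and put $J=a^2vm/(2\sigma^2)$. If the theorem fails for this design, then
$$
J\le\frac{(1-\eta)\ln M}{(1+\eta)^4}. \tag{6}
$$
We show that Lemma A.2 contradicts (6). Below, $o(1)$ denotes a bound that depends only on $\eta$ and $M$ and vanishes as $M\to\infty$.

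*Many peaks are weakly observed.* Let $u_z=(a\,b_z(s_t)/\sigma)_{t\le m}$. Call $z$ *weak* if $\|u_z\|_2^2\le2(1+\eta)J$. By Markov's inequality, weak indices have $\lambda$-mass at least $2\eta/3$.

In each experiment, given all the other indices, any one index is weak with probability at least $2\eta/3-\eta/6=\eta/2$. The number of weak indices in $A$ therefore stochastically dominates $\mathrm{Bin}(M,\eta/2)$. With probability $1-o(1)$, the set $A_0$ of weak indices in $A$ has size at least $\eta M/4$. Fix an admissible pair with this property.

*Raising one peak makes all pits incorrect.* For $z\in A_0$, consider the reward $a(g_{A,B}+b_z)$. Its maximum is at least $a(2-2\kappa)$. On $R_{z'}$ with $z'\in B$, it is at most $a(-1+5\kappa)$. The difference is at least $a(3-7\eta/4)>\varepsilon$. Under this reward, the output misses all these sets $R_{z'}$ with probability at least $1-\delta$.

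*The raised peak cannot be detected.* This step is the classical problem of detecting one of many orthogonal signals [Ingster and Suslina, 2003]. After centering and scaling the observations, we must compare $\mathcal N(0,I_m)$ with the uniform mixture of $\mathcal N(u_z,I_m)$ over $z\in A_0$.

Let $\bar u_z$ be $u_z$ with the coordinates for $s_t\notin U_z$ set to zero. Replacing each $u_z$ by $\bar u_z$ changes the mixture in total variation by at most
$$
\max_z\|u_z-\bar u_z\|_2\le\gamma\sqrt{2J/v}\le\sqrt{2\ln M}/M=o(1).
$$
The vectors $\bar u_z$ have disjoint supports. Their likelihood ratios $Y_z$ are thus independent under $\mathcal N(0,I_m)$. They have mean one and, by (6),
$$
\mathbb EY_z^{1+\eta}=\exp\big(\eta(1+\eta)\|\bar u_z\|_2^2/2\big)\le M^{\eta(1-\eta)} .
$$
For independent centered variables and $1\le p\le2$, the inequality of von Bahr and Esseen [1965] states that $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$. Since $|Y_z-1|^p\le Y_z^p+1$, it gives
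$$
\mathbb E\Big|\frac1{|A_0|}\sum_{z\in A_0}Y_z-1\Big|^{1+\eta}\le4|A_0|^{-\eta}M^{\eta(1-\eta)}\le4(4/\eta)^\eta M^{-\eta^2}.
$$
The total variation distance in question is therefore $o(1)$.

Consequently, under $a\,g_{A,B}$ itself, the output misses every $R_{z'}$ with $z'\in B$ with probability at least $1-\delta-o(1)$. By the PAC property, it meets every $R_z$ with $z\in A$ with probability at least $1-\delta$. In all three experiments, the probability of failing to separate is thus at most $2\delta+o(1)\le2/3$ for large $M$.

Apply Lemma A.2 with $2/3$ in place of $\delta$. Since $1-2/3-\eta>0$, we get $m>t_0$, that is, $J>\Lambda(2/3)/(1+\eta)^4$. For large $M$, we have $\Lambda(2/3)\ge(1-\eta)\ln M$, which contradicts (6). □

## C PROOFS OF THE RESULTS IN SECTION 4

**Proof of Proposition 4.1.** Let $V=\sum_i\phi(s_i)\phi(s_i)^T$ and $\ell(s,s')=\phi(s)^TV^{-1}\phi(s')$. Replacing $s_i$ by $s$ cannot increase the determinant, so
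$$
(1+\ell(s,s))(1-\ell(s_i,s_i))+\ell(s,s_i)^2\le1 .
$$
Sum over $i$, using $\sum_i\ell(s_i,s_i)=f$ and $\sum_i\ell(s,s_i)^2=\ell(s,s)$. This gives $\ell(s,s)\le f/(m-f+1)$. The error at $s$ is $\sum_i\ell(s,s_i)\xi_i$, which has variance proxy $\sigma^2\ell(s,s)$. □

**Proof of Proposition 4.2.** Put $w=e^{k\eta\hat g/\varepsilon}$. By Cramer's rule and maximality, each vector $(w(s)q_i(s))_i$ is a combination of the corresponding vectors at $\mathcal C(\hat g)$, with coefficients in $[-1,1]$. Hence
$$
\|wq\|_\infty\le N\max_{\mathcal C(\hat g)}|wq|\le e^{k\eta^2}\max_{\mathcal C(\hat g)}|wq|\qquad(q\in\mathcal G_k). \tag{7}
$$
Taking $\hat g=0$ and $q=g^k$ proves 1.

For 2, take $q=(1+u)^k$, where $u=\eta(g-\hat g)/\varepsilon$. Since $|u|\le\eta\le1/2$, we have $u-\eta^2\le\ln(1+u)\le u$. Thus
$$
\eta g/\varepsilon-\eta^2\le k^{-1}\ln(wq)\le\eta g/\varepsilon .
$$
Taking logarithms in (7) proves 2. □

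**Proof of Theorem 4.3.** We use the following guarantee for median elimination [Even-Dar et al., 2006]. Given $f$ arms, $\alpha>0$ and $\beta\le1/4$, it finds an $\alpha$-optimal arm with probability at least $1-\beta$. It uses a deterministic number $O(f+\sigma^2f\alpha^{-2}\ln(1/\beta))$ of samples. The result is stated there for bounded rewards, but its proof uses only the sub-Gaussian tail bound for sample means.

Write $h=\max g$. Given the preceding steps, each of the following events fails with probability at most $\delta/4$:

- $\|\hat g-g\|_\infty\le r$. This follows from Proposition 4.1, a union bound over $\mathcal C(0)$, and Proposition 4.2(1).
- $|\tilde g-g|\le\eta\varepsilon$ on the first group that contains a best point of $\mathcal C(\hat g)$. This needs a union bound over that group only.
- Median elimination succeeds.
- $|\hat h-g(\hat s)|\le\eta\varepsilon$.

Suppose all four hold. Passing to $\mathcal C(\hat g)$ loses at most $2\eta\varepsilon$ in maximum reward, by Proposition 4.2(2). Passing to the retained decisions loses at most $2\eta\varepsilon$, and passing to $\hat s$ loses at most $\eta\varepsilon$. Hence
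$$
h-6\eta\varepsilon\le\hat h\le h+\eta\varepsilon .
$$
Every maximizer of $g$ has $\hat g\ge h-r\ge\hat h-\eta\varepsilon-r$, so it lies in $F$. Every $s\in F$ has $g(s)\ge h-7\eta\varepsilon-2r=h-\varepsilon$. The algorithm is therefore PAC, and adding the sample counts gives (2).

For (3), let $m$ be its right side and let $\hat g$ be the output of $\mathrm{LS}(m)$. Put
$$
\nu^2=\frac{\sigma^2f}{m-f+1},\qquad r_1=e^{\eta^2}\nu\sqrt{2\ln(4N/\delta)},\qquad r_0=\nu\sqrt{2\ln(2/\delta)} .
$$
Then $3r_1+r_0\le\varepsilon$. Fix one maximizer $s^*$ of $g$. With probability at least $1-\delta$, we have both $\|\hat g-g\|_\infty\le r_1$ and $\hat g(s^*)\ge h-r_0$. On this event, $\{\hat g\ge\max\hat g-2r_1\}$ contains every maximizer of $g$, and all its points have reward at least $h-r_0-3r_1$. □

## D PROOF OF PROPOSITION 5.1

Constants in this appendix may depend on $\mathcal D$ and $\eta$, but not on $n$. Note that $n+1\le f\le(n+1)^d$, because some coordinate takes infinitely many values on $\mathcal D$.

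Call a compact set $Q\subseteq\mathcal D$ *regular* if there is a constant $C_Q$ such that, for all $n\ge1$,
$$
|p(s)-p(s')|\le C_Q\,n\,\|s-s'\|_2\,\|p\|_\infty\qquad(p\in\mathcal P_n,\ s,s'\in Q). \tag{8}
$$
The first lemma builds peaks from the kernel of an optimal design. Such kernels also serve as alternatives in lower bounds of order $f\ln(1/\delta)$; see Meisami [2026]. Here they must also be localized.

**Lemma D.1.** *Fix $\alpha,\theta>0$ and a regular set $Q$. Suppose that, for all large $n$, there is a subspace $W\subseteq\mathcal P_{n-2\lceil\alpha n\rceil}$ of dimension at least $\theta f$ whose nonzero members attain their largest absolute value only in $Q$. Then, for large $n$, an $(\eta,M,1/(\theta f))$-peak system exists with $M=\lfloor f/(\ln n)^{2d+1}\rfloor$.*

**Proof.** Put $f'=\dim W$. The theorem of Kiefer and Wolfowitz [1960] gives a finitely supported probability measure $\lambda$ for which the $L^2(\lambda)$ inner product is nondegenerate on $W$ and the reproducing kernel $\mathcal K$ satisfies $\mathcal K(s,s)\le f'$ on $\mathcal D$. Equality holds on the support, since $\int\mathcal K(s,s)\,d\lambda=f'$.

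For $z$ in the support, put $p_z=\mathcal K(z,\cdot)/f'$. The reproducing property and the Cauchy–Schwarz inequality give
$$
p_z(z)=\|p_z\|_\infty=1,\qquad\mathbb E_{z\sim\lambda}\,p_z(s)^2\le1/f',\qquad\int p_z^2\,d\lambda=1/f' .
$$
In particular, the support lies in $Q$. By (8), $p_z\ge1/2$ at all support points within distance $1/(2C_Qn)$ of $z$. These points therefore have total mass at most $4/f'$.

Let $\rho=(\ln n)^2/n$ and $U_z=\{s\in\mathcal D:\|s-z\|_2\le\rho\}$. The support points within $2\rho$ of $z$ can be covered by $O((\ln n)^{2d})$ balls of radius $1/(2C_Qn)$ centered at support points. Their mass is thus $O((\ln n)^{2d}/f)=o(1/M)$. This gives property 3 of Definition 3.1.

Next, let $\Delta$ be the diameter of $\mathcal D$, let $j=\lceil\alpha n\rceil$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Define
$$
b_z(s)=p_z(s)\,\frac{\mathsf T_j\big(1+(\rho^2-\|s-z\|_2^2)/\Delta^2\big)}{\mathsf T_j(1+\rho^2/\Delta^2)}\in\mathcal P_n .
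$$
The fraction equals $1$ at $z$ and has absolute value at most $1$ on $\mathcal D$. This gives properties 1 and 2. Outside $U_z$, the numerator is at most $1$ in absolute value, so
$$
|b_z|\le2(1+\rho/\Delta)^{-j}\le2e^{-\alpha(\ln n)^2/(2\Delta)}
$$
for large $n$. This decays faster than every power of $n$, which gives property 4. □

To apply Lemma D.1, we use three published results.

**(F1)** For a nonempty semialgebraic set $E$, the restrictions to $E$ of polynomials of degree at most $n$ form a space whose dimension is, for large $n$, a polynomial in $n$ of degree $\dim E$. The real and complex Zariski closures of $E$ both have dimension $\dim E$, over their respective fields. See Cox et al. [2015, Chapter 9] and Bochnak et al. [1998, Section 2.8].

**(F2)** A semialgebraic set is a finite disjoint union of semialgebraic real-analytic submanifolds. Also, $\dim(\overline E\setminus E)<\dim E$ for every nonempty semialgebraic $E$ [Bochnak et al., 1998, Sections 2.8–2.9].

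**(F3)** Let $Y\subseteq\mathbb C^d$ be an irreducible algebraic variety, and let $K$ be a compact subset of its regular part that is not pluripolar in $Y$. For each compact $E\subset Y$, there is $C$ such that $\max_E|p|\le C^n\max_K|p|$ for all polynomials of degree at most $n$ [Sadullaev, 1983]. A set containing a full-dimensional real cube in a holomorphic chart of $Y$ is not pluripolar.

The regularity assertion below is a tangential Bernstein inequality of the kind studied by Bos et al. [1995].

**Lemma D.2.** *Let $\mathcal D$ be compact and semialgebraic, of dimension $d_0\ge1$. There are a real polynomial $q$ whose real zero set $Z$ has dimension less than $d_0$, a compact set $K\subseteq\mathcal D\setminus Z$, and $C\ge1$ such that*
$$
|p(s)|\le C^n\max_K|p|\qquad(p\in\mathcal P_n,\ s\in\mathcal D\setminus Z). \tag{9}
$$
*Moreover, every compact subset of $\mathcal D\setminus Z$ is regular.*

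**Proof.** Decompose $\mathcal D$ as in (F2). Take the union of the pieces of dimension less than $d_0$ and the frontiers $\overline E\setminus E$ of all pieces $E$. Let $Z$ be its real Zariski closure. Then $\dim Z<d_0$, and $\mathcal D$ is a $d_0$-dimensional analytic manifold near each point of $\mathcal D\setminus Z$. Let $q$ be the sum of the squares of defining equations of $Z$, with $q=1$ if $Z$ is empty.

Near $x\in\mathcal D\setminus Z$, write $\mathcal D$ as an analytic graph. After rescaling, its parametrization $\chi$ extends holomorphically to a neighborhood of the closed ball of radius $3$ in $\mathbb C^{d_0}$. It sends real points into $\mathcal D$, and is bi-Lipschitz from the real unit ball onto a neighborhood of $x$ in $\mathcal D$.

By the identity theorem, $\chi$ maps the complex ball into a single irreducible component of the complex Zariski closure of $\mathcal D$. That component has dimension $d_0$, because $\chi$ is an immersion. Thus the components of dimension $d_0$ cover $\mathcal D\setminus Z$.

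Each such component $Y$ contains a point of $\mathcal D$ outside its singular locus, the other components, and the complex Zariski closure of $Z$. Otherwise $\mathcal D$ would lie in a variety smaller than its Zariski closure. At this point, $\chi$ is locally a holomorphic chart of $Y$. A small compact neighborhood of the point in $\mathcal D\setminus Z$ is therefore not pluripolar in $Y$. Let $K$ be the union of these finitely many neighborhoods. Then (F3) gives (9).

For regularity, fix $x$ and $\chi$ as above, and let $p\in\mathcal P_n$ have $\|p\|_\infty\le1$. For real vectors $y,e$ with $\|y\|_2\le1$ and $\|e\|_2=1$, put $\psi(t)=p(\chi(y+te))$. Then $|\psi|\le1$ on $[-1,1]$, and (F3) gives $|\psi|\le C_x^n$ on the complex disc $|t|\le2$.

By Cauchy's estimates, the Taylor polynomial of $\psi$ of degree $l$ differs from $\psi$ by at most $C_x^n2^{-l}$ on $[-1,1]$. For some $l=O_x(n)$, it is therefore bounded by $2$ there. Bernstein's inequality gives $|\psi'(0)|\le2l$. Hence $p$ is $O_x(n)$-Lipschitz on a fixed neighborhood of $x$.

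Cover a compact set $Q\subseteq\mathcal D\setminus Z$ by finitely many such neighborhoods. This gives (8) for pairs closer than a Lebesgue number of the cover. For the other pairs, use $|p(s)-p(s')|\le2$. □

It remains to force maxima into a regular set. We do so with a high power of a weight, an idea from the theory of weighted polynomials [Mhaskar and Saff, 1985].

**Proof of Proposition 5.1.** For part 1, take $q,Z,K,C$ from Lemma D.2. For a small fixed $\alpha>0$, set
$$
j=\lceil\alpha n\rceil,\qquad n'=n-j(\deg q+2),\qquad W=q^j\mathcal P_{n'} .
$$
A member of $\mathcal P_{n'}$ annihilated by $q^j$ vanishes off $Z$, so it is determined by its restriction to $\mathcal D\cap Z$. By (F1),
$$
\dim W\ge\dim\mathcal P_{n'}-O(n^{d_0-1})\ge f/(1+\eta),
$$
provided $\alpha$ is small enough and $n$ is large.

Suppose $\|q^jp\|_\infty=1$, where $p\in\mathcal P_{n'}$, and this norm is attained at $z$. Then $z\notin Z$. With $c=\min_K|q|>0$, inequality (9) gives $1\le|q(z)|^jC^nc^{-j}$. Hence $z$ lies in
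$$
Q=\{s\in\mathcal D:|q(s)|\ge cC^{-1/\alpha}\}.
$$
This set is regular and does not depend on $n$. Lemma D.1 applies with $\theta=1/(1+\eta)$.

For part 2, let $\mathcal D$ contain the closed ball of radius $3u$ about $s_0$, and let $\Delta$ be the diameter of $\mathcal D$. The concentric ball $Q$ of radius $2u$ is regular, by Bernstein's inequality on line segments. Put
$$
w(s)=1-\|s-s_0\|_2^2/\Delta^2,\qquad j=\lfloor n/4\rfloor,\qquad W=w^j\mathcal P_{\lfloor\alpha n\rfloor},
$$
where $\alpha\le1/8$. For large $n$, this space meets the degree condition of Lemma D.1 and has dimension at least $\alpha^df/2$.

If $\|w^jp\|_\infty=1$, then $|p|\le(1-u^2/\Delta^2)^{-j}$ within distance $u$ of $s_0$. Chebyshev's growth bound along lines through $s_0$ gives, outside $Q$,
$$
|w^jp|\le\Big(\frac{\Delta^2-4u^2}{\Delta^2-u^2}\Big)^j\Big(\frac{2\Delta}u\Big)^{\alpha n}.
$$
For sufficiently small $\alpha$, depending only on $\mathcal D$, this is less than $1$ for large $n$. Lemma D.1 applies again. □

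## E PROOF OF THEOREM 5.2

Fix $\eta\in(0,1/14]$. Where a sharp constant is claimed, we first let $n\to\infty$ and then let $\eta\to0$.

*Lower bounds.* In Proposition 5.1, $\ln M=(1-o(1))\ln f$. Hence $\Lambda(\delta)=(1-o(1))\ln(f/\delta)$, uniformly in $\delta$. For semialgebraic $\mathcal D$, Theorem 3.2 gives
$$
T\ge\frac{8(1-\delta-\eta)-o(1)}{(1+\eta)^7}H,\qquad T_{\rm cap}\ge\frac{8-o(1)}{(1+\eta)^7}H .
$$
If $\ln(1/\delta)=o(\ln f)$, Theorem 3.3 also gives
$$
T_{\rm fix}\ge\frac{18(1-\eta)-o(1)}{(1+\eta)^7}H.
$$
The lower bound in part 3 follows from Theorem 3.2 and Proposition 5.1(2) with $\eta=1/14$.

*Upper bounds.* Here $\mathcal G_j=\mathcal P_{jn}$. In all cases of the theorem, $\dim\mathcal P_n$ is eventually a polynomial in $n$ of degree at most $d$. Thus $\dim\mathcal G_j=O(j^df)$, uniformly in $j$. For large $n$, the choice $j=\lceil(\ln f)^2\rceil$ satisfies the inequality in (1). Consequently,
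$$
N=O\big(f(\ln f)^{2d}\big).
$$
Since $\varepsilon\le\sigma$, we also have $f=o(H)$.

Inequality (3) now gives $T_{\rm fix}\le(32e^{2\eta^2}+o(1))H$ for all $\delta$. This completes parts 2 and 3.

Suppose finally that $\ln(1/\delta)=o(\ln f)$. Then (3) gives $T_{\rm fix}\le(18e^{2\eta^2}+o(1))H$. The second logarithm in (2) is $o(\ln f)$, so
$$
T_{\rm cap}\le\Big(\frac{8e^{2\eta^2}}{(1-7\eta)^2}+o(1)\Big)H. \tag{10}
$$
To bound $T$, stop immediately with an arbitrary output with probability $(1-\eta)\delta$. Otherwise, run Algorithm 1 with failure probability $\eta\delta$. The total failure probability is at most $\delta$. The expected cost is at most $1-\delta+\eta\delta$ times a bound of the form (10). This completes part 1. □
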